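\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\sC}{\mathsf C}
\newcommand{\sT}{\mathsf T}
\newcommand{\Z}{\mathbb Z}

\title{Optimal growth rates of multistep Bayesian strategies in
asset trading games in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the largest exponential growth rate of capital that an investor
can guarantee in the coin-tossing games embedded in a continuous price path
with variation exponent $1/H$. Under the assumptions of Takeuchi, Kumon and
Takemura (2008) this rate has a closed form, and it strictly exceeds their
rate for every $H\ne1/2$. We also find the exact rate when their homogeneity
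assumption is dropped, and when the scaling law holds on all subgrids, as it
does for fractional Brownian motion. One mixture of Markovian strategies,
independent of $H$, attains all three rates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the game-theoretic probability of Shafer and Vovk \cite{sv}, a property of
prices is established by exhibiting a strategy that becomes rich when the
property fails. We call the trader Investor and his opponent Market. A basic
example is that a nonconstant continuous price path must have variation
exponent two (\cite{tkt1}, \cite{vovk1}; see \cite{vovk2} for a much more
general theory). This paper asks how fast Investor can become rich when the
exponent is $1/H\ne2$.

Takeuchi, Kumon and Takemura \cite{tkt2} let Investor trade whenever the log
price has moved by $2^{-k}$. They assumed that the number $n_k$ of trades
satisfies $n_{k+1}/n_k\to2^{1/H}$, and that pairs of consecutive moves have
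the same frequencies at odd and at even positions (homogeneity). They proved
that a first-order Markovian strategy then earns, per trade, the log capital
\[
D=D(p\,\|\,1/2),\qquad p=2^{1-1/H},
\]
where $D(\cdot\|\cdot)$ is the Kullback divergence. This rate was later used
in testing stock prices \cite{ttk}, and we know of no improvement of it. They
left open the effect of higher orders, the role of homogeneity, and the
validity of their assumptions for fractional Brownian motion. On the last
point Das, {\L}ochowski, Matsuda and Perkowski \cite{dlmp} have since proved
the law of large numbers for $n_k$.

We compute the best rate that any prudent strategy in the embedded games can
guarantee, for three nested classes of paths. With the assumption on $n_k$
alone it is $R_A=D/(2-p)$. With exactly the assumptions of \cite{tkt2} it is
an elementary function $R_B$ of $p$, which satisfies
\[
R_B\ge D+\frac{p}{2-p}\,D\Big(p\,\Big\|\,\frac1{3-2p}\Big).
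\]
If the scaling law also holds on every subgrid, it is an explicit series
$R_C$. For $H\ne1/2$ we have $0<R_A<D<R_B<R_C$. Thus the rate of \cite{tkt2}
is never optimal under its own assumptions, whereas without homogeneity no
strategy can guarantee it. The three rates are attained by the mixture of
Markovian strategies proposed in \cite{tkt2}. For the matching upper bounds we
construct, against each strategy, a single continuous path in the given class.

Several of our tools come from other fields. That Markovian schemes of high
order compete with finite-state schemes on individual sequences is known in
information theory (\cite{zl}, \cite{mf}), and Lemma \ref{lem:markov} is a
version of this principle. The decomposition of a crossing into excursions and
a direct crossing is the crossing tree of Jones and Shen \cite{js}.
Constructing a path from nested walks goes back to Knight \cite{knight}; see
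Decrouez and Jones \cite{dj} for a multitype version. Trimming was related to
the variation exponent by Picard \cite{picard}. The product formula
(\ref{eq:product}) is a case of the fermionic formula of Bethe and of Kerov,
Kirillov and Reshetikhin, and the associated entropy is familiar from box-ball
systems (\cite{klo}, \cite{fg}). The deletion procedure in Lemma
\ref{lem:loop} is rainflow counting (e.g.\ \cite{rychlik}). We prove the forms
of these facts that we need.

The rest of the paper is arranged as follows. Section \ref{sec:prelim} relates
Markovian strategies to crossing counts. Section \ref{sec:patterns} studies
two reductions of a walk, coarsening and trimming, derives the three rates and
compares them. Section \ref{sec:asset} proves that these are the optimal rates
in continuous time; the main result is Proposition \ref{prop:main} at its end.
Section \ref{sec:disc} discusses what remains open. Fractional Brownian motion
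is treated in the Appendix.

\section{Preliminaries on coin-tossing games and crossing counts}
\label{sec:prelim}

In the coin-tossing game with parameter $\rho$, Investor starts from
$\cK_0=1$. In round $n$ he chooses $M_n\in\mathbb R$ as a function of
$x_1\dots x_{n-1}$, Market chooses $x_n\in\{0,1\}$, and
$\cK_n=\cK_{n-1}+M_n(x_n-\rho)$. A strategy is \emph{prudent} if its capital
cannot become negative. We identify $x_1\dots x_n$ with the walk $w$ of length
$|w|=n$ that starts at $0$ and has steps $2x_i-1$. The capital of a prudent
strategy is the likelihood ratio of a probability distribution $Q$ of the
moves to Bernoulli trials with parameter $\rho$ (\cite[Appendix]{tkt2}). We
only need $1/4\le\rho\le1/2$, and then
\begin{equation}
\label{eq:capital}
\log\cK_n=n\log2+\log Q(w)+O(n|\rho-1/2|).
\end{equation}

The Markovian strategy $\cP^m$ of order $m$ does not bet in the first $m$
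rounds. Afterwards it uses a separate beta-binomial distribution, with fixed
hyperparameters, for each value of the last $m$ moves. Let $Q^m$ be its
distribution. By Stirling's formula a beta-binomial probability is within a
polynomial factor of the maximized Bernoulli likelihood (cf.\
\cite[Section 3.2]{tkt2}). Hence for every positive transition probability
$g$, uniformly in $w$,
\begin{equation}
\label{eq:regret}
\log Q^m(w)\ge\sum_{i=m+1}^n\log g(x_i\mid x_{i-m}\dots x_{i-1})-O(\log n).
\end{equation}
We fix positive weights $c_m$ with sum one and put
$\cP^*=\sum_{m\ge1}c_m\cP^m$. Its capital is at least $c_m$ times that of
$\cP^m$.

For a continuous function $f$ and a strip $[b,d]$, let $c(f;b,d)$ be the
number of crossings, that is, of time intervals $[s,t]$ such that
$\{f(s),f(t)\}=\{b,d\}$ and $b<f<d$ on $(s,t)$. For a linearly interpolated
walk starting at any integer, and integers $\ell\ge1$ and $a$, put
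\[
N_{\ell,a}(w)=\sum_{j\in\Z}c\big(w;a+j\ell,a+(j+1)\ell\big),\qquad
V_\ell(w)=\sum_{a=0}^{\ell-1}N_{\ell,a}(w).
\]
A \emph{vertex} is a junction of two consecutive steps. It is \emph{straight}
if they agree and a \emph{turn} otherwise, and a turn $10$ is a \emph{peak}.
Note that $N_{1,0}(w)=|w|$, and that $N_{2,0}$ and $N_{2,1}$ count the
straight vertices at odd and at even sites, respectively.

A \emph{form} is a finite linear combination $F$ of the $N_{\ell,a}$. Cutting
a walk in two destroys at most one of the crossings counted by $N_{\ell,a}$.
Therefore $F$ is additive under cutting, up to an error bounded by a constant
$C_F$. Also $F(w+P)=F(w)$ for some positive integer $P$. We call $F$
\emph{admissible} if
\begin{equation}
\label{eq:adm}
\sum_{|w|=n}e^{-F(w)}=O(n),
\end{equation}
the sum being over walks from $0$. By prefixing fewer than $P$ steps we see
that (\ref{eq:adm}) then holds for every starting point.

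\begin{lemma}
\label{lem:markov}
Let $F$ be admissible and $\epsilon>0$. For every sufficiently large $m$, all
sufficiently long walks $w$ from $0$ satisfy
$\log Q^m(w)\ge-F(w)-\epsilon|w|$.
\end{lemma}

\begin{proof}
Put $r=m+1$. On walks $u$ of length $r$ from $0$ define the probability
$g(u)=Z^{-1}\sum_{a=0}^{P-1}e^{-F(u+a)}$, where $Z=O(r)$. Factor $g$ into $r$
conditional probabilities, each depending on at most $m$ preceding moves.
Apply (\ref{eq:regret}) to each factor and average. With $n=|w|$ this gives
\[
\log Q^m(w)\ge\frac1r\sum_{i=0}^{n-r}\log g(x_{i+1}\dots x_{i+r})-O(\log n).
\]
The $i$-th summand is at least $-F(w|_{[i,i+r]})-\log Z$. The pieces with $i$
in one residue class modulo $r$ tile $w$, except for two ends shorter than
$r$. Their values of $F$ therefore add up to at most $F(w)+C_Fn/r+O(1)$. Hence
$\log Q^m(w)\ge-F(w)-n(C_F+\log Z)/r-O(\log n)$, where the last constant may
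depend on $m$.
\end{proof}

\section{Crossing patterns and their growth rates}
\label{sec:patterns}

By Lemma \ref{lem:markov}, a lower bound for the capital follows from any
admissible form that is small on Market's walk. We construct two families of
such forms. Throughout, $0<H<1$ and
\[
\beta=1/H-1,\qquad p=2^{-\beta},\qquad q=1-p .
\]

\subsection{Dyadic patterns}
\label{subsec:dyadic}

Divide a walk $w$ from $0$ into pairs $(x_1x_2)(x_3x_4)\dots$. Call $10$ and
$01$ \emph{excursions}, and $11$ and $00$ \emph{double steps}. The coarsened
walk $\sC w$ has one step for each double step of $w$. It records the
successive distinct even sites visited, so that
$N_{\ell,a}(\sC w)=N_{2\ell,2a}(w)$.

To each vertex of $\sC w$ corresponds a \emph{gap}, namely the possibly empty
string of excursions between two double steps. Suppose that among the visits
of the gap to its even site, $s$ are straight and $t$ are turns. The gap then
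has $s+t-1$ excursions. Given the incoming direction, the nonempty word over
\{straight, turn\} formed by these visits is arbitrary, and it determines the
excursions and the outgoing direction. Including the tips of the excursions
there are $s+2t-1$ turns. Hence \emph{the vertex of $\sC w$ is straight if and
only if $s$ is odd}.

Give the gap the weight $y^sz^t$, where $y,z>0$ and $y+z<1$. Taking the odd
and even parts in $y$ of $(1-y-z)^{-1}-1$, we find that the total weights of
the gaps at a straight vertex and at a turn are
\[
G_1=\frac{y}{(1-z)^2-y^2},\qquad G_0=\frac{z(1-z)+y^2}{(1-z)^2-y^2}.
\]
Let $\sigma=N_{2,0}+N_{2,1}$ be the number of straight vertices, and define
\begin{align*}
\phi(w)={}&-N_{2,1}(w)\log y-\big(\tfrac12|w|-N_{2,1}(w)\big)\log z\\
&+\sigma(\sC w)\log G_1+\big(|\sC w|-\sigma(\sC w)\big)\log G_0 .
\end{align*}
Up to a bounded factor, $e^{-\phi(w)}$ is the product of the normalized
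weights $y^sz^t/G_1$ or $y^sz^t/G_0$ of the gaps and the weights $y^sz^t$ of
the end pieces, before the first and after the last double step. An end piece
is determined by its word up to boundedly many choices, so its total weight is
finite. Thus $\sum_{w:\sC w=w'}e^{-\phi(w)}$ is bounded uniformly in $w'$.
Iterating, and using $\sum_{|w'|\le n}2^{-|w'|}=n+1$, we see that
\[
F_J(w)=\sum_{j=0}^{J-1}\phi(\sC^jw)+|\sC^Jw|\log2
\]
defines an admissible form. It involves only the counts $N_{2^j,0}$ and
$N_{2^{j+1},2^j}$. If $y=z$, then $G_0=G_1$ and only the former occur.

Put
\begin{align*}
\Psi(y,z)&=p\log G_1+q\log G_0-\log y-\frac qp\log z,\\
R(y,z)&=\log2-\frac p{2-p}\Psi(y,z).
\end{align*}
Since $2^{-1/H}=p/2$, substituting $\ell^{-1/H}$ for every $N_{\ell,a}$ in
$F_J$ gives
\begin{equation}
\label{eq:FJ}
\Psi\sum_{j=1}^J(p/2)^j+(p/2)^J\log2\ \longrightarrow\ \log2-R(y,z)
\qquad(J\to\infty).
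\end{equation}
Two choices of $(y,z)$ are easily evaluated. At $y=z=q/2$ we have
$G_0=G_1=q/(2p)$, and we define
\begin{equation}
\label{eq:RA}
R_A=R(q/2,q/2)=\frac{D(p\,\|\,1/2)}{2-p}.
\end{equation}
At $(pq,q^2)$ we have $G_0+G_1=q/p$ and $G_1/(G_0+G_1)=1/(3-2p)$, whence
\begin{equation}
\label{eq:simple}
R(pq,q^2)=D(p\,\|\,1/2)+\frac p{2-p}D\Big(p\,\Big\|\,\frac1{3-2p}\Big).
\end{equation}

We now find the best choice. As $G_0$ and $G_1$ are power series with
nonnegative coefficients, $\Psi$ is convex in $(\log y,\log z)$, and a
stationary point is a minimum. With $\zeta=y^2/(1-z)$ and $\omega=z+\zeta<1$,
\[
\Psi=-\frac q2\log\zeta-\frac{1+p}2\log(1-z)-\frac qp\log z
+q\log\omega-\log(1-\omega),
\]
and stationarity means
\begin{equation}
\label{eq:stat}
\frac q{2\zeta}=\frac q\omega+\frac1{1-\omega}=\frac q{pz}-\frac{1+p}{2(1-z)}.
\end{equation}
Let
\begin{equation}
\label{eq:opt}
\begin{gathered}
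\theta=\frac{1+p+\sqrt{9+2p+9p^2}}{2(1+p^2)},\\
y_*=\frac{p\theta^2}{2(1+p\theta)}\sqrt{\frac{(1-p^2)(\theta-1)}{\theta+1}},
\qquad z_*=\frac{q\theta(\theta-1)}{2(1+p\theta)}.
\end{gathered}
\end{equation}
Then $\theta>1$ and $(1+p^2)\theta^2=(1+p)\theta+2$. From this equation we
get, at $(y_*,z_*)$,
\begin{gather*}
1-z=\frac{p(1+p)\theta^2}{2(1+p\theta)},\qquad
\zeta=\frac{pq\theta^2(\theta-1)}{2(1+\theta)(1+p\theta)},\\
\omega=\frac{q(\theta-1)}{1+p},\qquad 1-\omega=\frac{p\theta^2}{1+\theta}.
\end{gather*}
So the point lies in the domain, and all three members of (\ref{eq:stat})
equal $(1+\theta)(1+p\theta)/(p\theta^2(\theta-1))$. We define
\begin{equation}
\label{eq:RB}
R_B=R(y_*,z_*)=\max_{y,z}R(y,z).
\end{equation}
If $E_1$ and $E_0$ denote expectations under the normalized gap weights at
$(y_*,z_*)$, stationarity can also be written as
\begin{equation}
\label{eq:means}
pE_1s+qE_0s=1,\qquad pE_1t+qE_0t=q/p .
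\end{equation}

\subsection{Patterns of all heights}
\label{subsec:trim}

The trimmed walk $\sT w$ is obtained by deleting simultaneously all
occurrences of $10$ from $w$, at any position, and keeping the starting point.
Put
\[
\tau_\ell=|\sT^{\ell-1}w|,\qquad
e_\ell=(\tau_\ell-2\tau_{\ell+1}+\tau_{\ell+2})/2 .
\]

\begin{lemma}
\label{lem:trim}
We have $0\le\tau_\ell-V_\ell(w)\le2(\ell-1)$. If $w$ starts and ends at its
minimum, then $\tau_\ell=V_\ell(w)$.
\end{lemma}

\begin{proof}
For an integer $b$ we compare $c(\sT w;b,b+\ell)$ with $c(w;b,b+\ell+1)$.
Trimming acts separately on the maximal pieces of $w$ above $b$. If a piece
reaches the top of the strip, it contributes as many crossings as it has ends
at level $b$. Otherwise it contributes none. Trimming lowers the maximum of a
piece by one, unless this maximum is attained at an end of $w$, in which case
it is unchanged. So the two contributions differ only if the maximum equals
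$b+\ell$ and is attained at an end of $w$. Each end of $w$ accounts in this way
for at most one crossing over all $b$, and for none if it is a minimum of $w$.
Thus $0\le V_\ell(\sT w)-V_{\ell+1}(w)\le2$, with equality on the left in the
second case of the lemma. Now iterate.
\end{proof}

The walks $w$ with $\sT w=w'$ arise, each in one way, by inserting copies of
$10$ at the $|w'|+1$ positions of $w'$, with at least one copy at each peak.
The number of copies beyond the compulsory ones is $e_1$. Hence there are
$\binom{e+|w'|}{e}$ such walks with $e_1=e$, and for $0<\pi<1$ the negative
binomial series gives
\begin{equation}
\label{eq:negbin}
\sum_{w:\sT w=w'}\pi^{e_1}(1-\pi)^{|w'|}=(1-\pi)^{-1}.
\end{equation}

Call $v=(v_\ell)_{\ell\ge1}$ a \emph{profile} if $v_1=1$, $v_\ell\to0$ and
$\mu_\ell=(v_\ell-2v_{\ell+1}+v_{\ell+2})/2>0$ for all $\ell$. Define
\[
\cE(v)=\sum_{\ell\ge1}\psi(\mu_\ell,v_{\ell+1}),\qquad
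\psi(a,b)=(a+b)\log(a+b)-a\log a-b\log b .
\]
With $\pi_\ell=\mu_\ell/(\mu_\ell+v_{\ell+1})$, the function
\[
\tau_{L+1}\log2-\sum_{\ell=1}^L
\big(e_\ell\log\pi_\ell+\tau_{\ell+1}\log(1-\pi_\ell)\big)
\]
satisfies (\ref{eq:adm}), by $L$ applications of (\ref{eq:negbin}). It is
linear in the $\tau_\ell$. Replacing each $\tau_\ell$ by $V_\ell$ changes it by
a bounded amount and yields an admissible form $F'_L$. Substituting $v_\ell$
for $V_\ell$ in $F'_L$ gives
\begin{equation}
\label{eq:FL}
v_{L+1}\log2+\sum_{\ell=1}^L\psi(\mu_\ell,v_{\ell+1})
\ \longrightarrow\ \cE(v)\qquad(L\to\infty).
\end{equation}

In the other direction, let $\cW_{L,M}$ be the set of walks from $0$ with
$\tau_{L+1}=0$ and $e_\ell=\lfloor M\mu_\ell\rfloor$ for $\ell\le L$. We always
take $M\mu_L\ge1$. These walks are nonnegative, end at $0$, have maximum $L$,
and share the values $\tau_\ell=2\sum_{j=\ell}^L(j-\ell+1)e_j$. The count of
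preimages gives
\begin{equation}
\label{eq:product}
|\cW_{L,M}|=\prod_{\ell=1}^L\binom{e_\ell+\tau_{\ell+1}}{e_\ell}.
\end{equation}
Since $v_\ell=2\sum_{j\ge\ell}(j-\ell+1)\mu_j$, Stirling's formula and monotone
convergence show that
\begin{equation}
\label{eq:count}
\lim_{L\to\infty}\lim_{M\to\infty}\frac{\tau_\ell}M=v_\ell,\qquad
\lim_{L\to\infty}\lim_{M\to\infty}\frac{\log|\cW_{L,M}|}M=\cE(v).
\end{equation}

The profile belonging to the exponent $H$ is $v_\ell=\ell^{-\beta}$. For this
profile we define $R_C=\log2-\cE(v)$. Explicitly,
\begin{equation}
\label{eq:RC}
\begin{gathered}
R_C=\log2-\sum_{j=2}^\infty j^{-\beta}\big((1+r_j)\log(1+r_j)-r_j\log r_j\big),\\
r_j=\frac{\mu_{j-1}}{v_j}=\frac{(1-1/j)^{-\beta}+(1+1/j)^{-\beta}}2-1 .
\end{gathered}
\end{equation}
The terms of the series are $O(j^{-\beta-2}\log j)$.

\subsection{Relations between the three rates}

At $H=1/2$ we have $y_*=z_*=1/4$, and the series in (\ref{eq:RC}) telescopes to
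$\log2$. All the rates then vanish. Let $H\ne1/2$. Since $p=1/(3-2p)$ only for
$p=1/2$ and $p=1$, formulas (\ref{eq:RA}) and (\ref{eq:simple}) give
$0<R_A<D(p\|1/2)<R_B$.

To compare $R_B$ and $R_C$, let $v$ be any profile that agrees with
$\ell^{-\beta}$ at all powers of two. Take $F_J$ at $(y_*,z_*)$ and let
$\bar F_J(w)$ be the average of $F_J(w+a)$ over a period. This averaging
replaces $N_{\ell,a}$ by $V_\ell/\ell$, so $\bar F_J$ is constant on
$\cW_{L,M}$. It is admissible by the convexity of the exponential. Hence
$\log|\cW_{L,M}|\le\bar F_J+O(\log M)$ on that set. Divide by $M$ and let $M$,
$L$, $J$ tend to infinity in this order. By (\ref{eq:count}) and
(\ref{eq:FJ}),
\begin{equation}
\label{eq:compare}
\cE(v)\le\log2-R_B .
\end{equation}
At $v_\ell=\ell^{-\beta}$ we have
$r_j=\frac12\beta(\beta+1)j^{-2}(1+\gamma j^{-2}+O(j^{-4}))$ with a constant
$\gamma$, and for $j\ge3$
\[
2\frac{\partial\cE}{\partial v_j}
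=\log\frac{(1+r_{j-1})(1+r_{j+1})r_j^2}{r_{j-1}r_{j+1}}
=\frac{(\beta-1)(\beta+2)}{j^2}+O(j^{-4}).
\]
This is nonzero for large $j$. A small change of one such $v_j$, with $j$ not
a power of two, produces a profile with $\cE>\log2-R_C$ to which
(\ref{eq:compare}) applies. We have proved the following.

\begin{proposition}
\label{prop:order}
If $H\ne1/2$, then $0<R_A<D(p\,\|\,1/2)<R_B<R_C$.
\end{proposition}

\section{Application to asset trading games in continuous time}
\label{sec:asset}

After describing the game and three conditions on Market, we show that $\cP^*$
attains the rates of Section \ref{sec:patterns}. We then construct paths on
which a given strategy does no better. The conclusions are collected at the
end of the section.

\subsection{Preliminaries on embedded games}

Market chooses a positive continuous price $S(t)$, $0\le t\le T$. Put
$f=\log(S/S(0))$ and $\eta_k=2^{-k}$. Let $t_0=0$, and let $t_i$ be the first
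time after $t_{i-1}$ at which $|f(t_i)-f(t_{i-1})|=\eta_k$. The values
$f(t_i)/\eta_k$ with $t_i\le T$ form a walk $w_k$ of length $n_k$, and
$\sC w_{k+1}=w_k$. Trading at these times is a coin-tossing game with
$\rho_k=1/(1+e^{\eta_k})\to1/2$ (\cite[Section 4.1]{tkt2}). A \emph{strategy}
now means a choice of a prudent strategy in each of these games. We write
$Q_k$ for its distribution in the $k$-th game and $\cK^{(k)}$ for its capital
after $n_k$ rounds.

Let $m_k^{ij}$ and $\tilde m_k^{ij}$ count the pairs $(ij)$ of $w_k$ among
$(x_1x_2)(x_3x_4)\dots$ and among $(x_2x_3)(x_4x_5)\dots$, respectively. We
consider the following conditions as $k\to\infty$.
\begin{itemize}
\item[(A)] $n_{k+1}/n_k\to2^{1/H}$.
\item[(B)] (A) holds, and $\tilde m_k^{ij}/m_k^{ij}\to1$ for $i,j=0,1$.
\item[(C)] (B) holds, and $N_{\ell,a}(w_k)/n_k\to\ell^{-1/H}$ for all $\ell$
and $a$.
\end{itemize}
Condition (B) is the hypothesis of Propositions 4.1 and 4.2 of \cite{tkt2}.

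We record two criteria. Under (A) the differences $m_k^{11}-m_k^{00}$ and
$\tilde m_k^{11}-\tilde m_k^{00}$ are $O(2^k)=o(n_k)$, because $f$ is bounded.
The corresponding sums are $N_{2,0}(w_k)=n_{k-1}$ and $N_{2,1}(w_k)$. Moreover
the turns $10$ and $01$ alternate. It follows that (B) is equivalent to (A)
together with
\begin{equation}
\label{eq:critB}
N_{2,1}(w_k)\sim n_{k-1},\qquad m_k^{10}-m_k^{01}=o(n_k).
\end{equation}
Next, up to $O(1)$, the number of steps across the strips $[2j,2j+1]$ exceeds
that across the strips $[2j-1,2j]$ by $2(m_k^{10}-m_k^{01})$. Hence (C) holds
if there is $\kappa>0$ such that
\begin{equation}
\label{eq:critC}
\sum_{j\in\Z}c(w_k;a+jP,a+jP+\ell)\sim\kappa\,\eta_k^{-1/H}\ell^{-\beta}/P
\end{equation}
for all integers $a$, whenever $P=\ell$ or $(\ell,P)=(1,2)$.

\subsection{Growth rates of Markovian strategies}
\label{subsec:lower}

Under (A), $N_{2^j,0}(w_k)/n_k=n_{k-j}/n_k\to2^{-j/H}$. So for $y=z=q/2$ the
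ratio $F_J(w_k)/n_k$ converges to the left side of (\ref{eq:FJ}). Under (B) we
also have $N_{2^{j+1},2^j}(w_k)=N_{2,1}(w_{k-j})\sim n_{k-j-1}$, and the same
conclusion holds at $(y_*,z_*)$. Under (C), $V_\ell(w_k)/n_k\to\ell^{-\beta}$,
and $F'_L(w_k)/n_k$ converges to the left side of (\ref{eq:FL}).

Let $X\in\{A,B,C\}$ and $\epsilon>0$. Choose $J$ or $L$ large and apply Lemma
\ref{lem:markov} and (\ref{eq:capital}). For all $m$ above a bound that does
not depend on the path, the capital of $\cP^m$ satisfies
\begin{equation}
\label{eq:lower}
\liminf_{k\to\infty}n_k^{-1}\log\cK^{(k)}\ge R_X-\epsilon
\end{equation}
on every path satisfying $(X)$. Consequently $\cP^*$ satisfies
(\ref{eq:lower}) with $\epsilon=0$.

\subsection{Least favorable paths under the dyadic conditions}
\label{subsec:upperAB}

We use randomness only to prove that a suitable path exists. Take $y=z=q/2$ in
case (A) and $(y,z)=(y_*,z_*)$ in case (B). Start from $w_0=10$. To obtain
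$w_{k+1}$, double each step of $w_k$ and insert independent gaps at its
vertices, with the law $y^sz^t/G_1$ at straight vertices and $y^sz^t/G_0$ at
turns. Nothing is inserted at the two ends.

One modification is needed, since otherwise the limit path might touch a grid
level that the walks only approach. Call the tips of the excursions inserted
at a turn its \emph{heirs}. An heir of a turn of age $r$ has age $r+1$, and all
other turns have age $0$. We \emph{freeze} the $\lfloor n_k/(k+1)\rfloor$
oldest turns of $w_k$, or all turns if there are fewer, breaking ties by
position. A frozen turn receives the gap without excursions.

We first verify the counts. Let $\chi$ be a function of a gap and its adjacent
directions with $|\chi|=O(s+t)$. Given $w_k$, the sum of $\chi$ over the
vertices has variance $O(n_k)$. It deviates from its mean by more than
$n_k^{2/3}$ with probability $O(n_k^{-1/3})$, and $n_k\ge2^k$. By the
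Borel--Cantelli lemma the sum is almost surely within $o(n_k)$ of its
conditional mean. Freezing changes that mean by only $O(n_k/(k+1))$. All limits
below hold almost surely.

A gap and the midpoint of the next double step contain $s+1$ straight vertices
and $s+2t-1$ turns. Let $\Lambda$ be the $2\times2$ matrix of the means of
these numbers, with rows indexed by the type (straight, turn) of the original
vertex. Its entries are positive. The row vector $Y_k$ of the numbers of
straight vertices and turns in $w_k$ satisfies $Y_{k+1}=Y_k\Lambda+o(n_k)$.

In case (A), $s+t$ is geometric with mean $1/p$ for both types. Both row sums
of $\Lambda$ are then $2/p=2^{1/H}$, and (A) follows. In case (B),
(\ref{eq:means}) gives $(p,q)\Lambda=(2/p)(p,q)$. For fixed $r$ we have
$Y_{k+r}=Y_k\Lambda^r+o(n_k)$. By the Perron--Frobenius theorem the direction
of $Y\Lambda^r$ tends to that of $(p,q)$, uniformly in nonzero $Y\ge0$. Hence
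$Y_k/n_k\to(p,q)$ and (A) holds. Further, $N_{2,1}(w_{k+1})=\sum s\sim n_k$ by
(\ref{eq:means}). Since $w_k$ ends at $0$, its numbers of vertices $11$ and
$00$ differ by at most one, as do those of $10$ and $01$. Reflection symmetry
of the gap laws then gives $m_{k+1}^{10}-m_{k+1}^{01}=o(n_k)$. So
(\ref{eq:critB}) holds.

Next we show that there is no infinite line of heirs. Fix $k_0$, and for
$k\ge k_0$ let $U_k$ be the number of turns of $w_k$ of age at least $k-k_0$.
Then $E(U_{k+1}\mid w_k)\le\Lambda_{22}U_k$. A diagonal entry of a positive
matrix is smaller than its Perron root, so $\Lambda_{22}<2/p$. By Markov's
inequality and the Borel--Cantelli lemma, $\limsup U_k^{1/k}\le\Lambda_{22}$,
while $n_k^{1/k}\to2/p$. For some $k$ all these $U_k$ turns are therefore
frozen, and $U_{k+1}=0$.

Now we construct the path. Assign the halves of $[0,T)$ to the two steps of
$w_0$. Divide the half-open interval of each step of $w_k$ equally among the
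steps of its double step and of the excursions preceding it. Let $f_k$ be the
resulting linear interpolation of $\eta_kw_k$ on $[0,T]$. If a step of $f_k$
has interval $I$ and starts from the level $b$, then $|f_j-b|<\eta_k$ on $I$
for all $j\ge k$. So $f_j$ converges uniformly to a continuous $f$, which
agrees with $f_k$ at the ends of $I$ and satisfies $|f-b|\le\eta_k$ on $I$.

Suppose that $f(t)=b+\eta_k$ for some $t\in I$. For large $j$ the step of $f_j$
containing $t$ is neither the first nor the last in $I$. It starts within
$\eta_j$ of $f(t)$, hence at the level $b+\eta_k-\eta_j$, and its initial vertex
must be a peak. The peak found for $j+1$ lies within this step and $\eta_{j+1}$
higher, so it is an heir of the peak found for $j$. This is an infinite line of
heirs, which is impossible. The level $b-\eta_k$ is excluded in the same way.
Hence the embedded walks of $S=e^f$ are exactly the $w_k$.

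Finally, let $P_k$ be the law of $w_k$. Since $w_k$ determines all earlier
walks, $P_k(w_k)$ is the product of the probabilities of all gaps used so far.
Taking for $\chi$ minus the log probability of a gap, we get
\[
-\log P_k(w_k)=\sum_{j<k}\big(\Psi(y,z)+o(1)\big)n_j
=\big(\log2-R(y,z)+o(1)\big)n_k .
\]
For any strategy,
\[
E\,\frac{Q_k(w_k)}{n_k(n_k+1)P_k(w_k)}
\le\sum_{n\ge1}\frac1{n(n+1)}\sum_{|w|=n}Q_k(w)=1 .
\]
So almost surely $Q_k(w_k)\le k^2n_k(n_k+1)P_k(w_k)$ for all large $k$. By
(\ref{eq:capital}), for $X=A,B$ there is a path satisfying $(X)$ on which
\begin{equation}
\label{eq:upperAB}
\limsup_{k\to\infty}n_k^{-1}\log\cK^{(k)}\le R_X .
\end{equation}

\subsection{Least favorable paths under scaling on all subgrids}
\label{subsec:upperC}

Let $v_\ell=\ell^{-\beta}$. We shall place many independent walks from
$\cW_{L,M}$ on a sparse sequence of grids, without disturbing the scaling law
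on any other grid. For this purpose the extreme values of the walks have to be
moved off the lattice. A \emph{loop} is a continuous path that starts and ends
at its minimum, called its \emph{base}. A finite family of intervals is a
family of \emph{bars} for a loop if the number of downward crossings of every
strip equals the number of these intervals containing the strip.

\begin{lemma}
\label{lem:loop}
Each $w\in\cW_{L,M}$ has a family of bars with integer ends, $e_\ell$ of them
of length $\ell$, with the following property. If $u_\ell,u'_\ell\in[0,1)$ are
nondecreasing in $\ell\le L$, then the enlargements
$[b-u_\ell,b+\ell+u'_\ell]$ of the bars $[b,b+\ell]$ are bars for a loop
$\tilde w$ with base $-u_L$, whose successive distinct integer values form $w$.
\end{lemma}

\begin{proof}
List the successive extreme values of $w$, including the two ends. If there
are more than two monotone runs, a shortest run can be chosen that is neither
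the first nor the last, because the ends are minima. Its range is contained in
the ranges of both neighboring runs. Record this range as a bar and delete its
two ends from the list. Because of the containment, the deletion removes one
downward crossing of each strip inside the bar and affects no other strip. The
merged run is no shorter than the deleted one, so the recorded lengths are
nondecreasing. When only $0,L,0$ is left, record $[0,L]$ and delete these three
values. We obtain a family of bars $I$ with
$V_\ell=2\sum_I(|I|-\ell+1)^+$. By Lemma \ref{lem:trim}, $e_\ell$ of them have
length $\ell$.

Label each extreme value by the length of the bar with which it was deleted.
Lower the minima labeled $\ell$ by $u_\ell$, raise the maxima labeled $\ell$ by
$u'_\ell$, and interpolate. At each deletion the two neighboring values have
labels at least as large as the deleted ones. The containments therefore
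persist, and the same deletions produce the enlarged bars. No new integer is
reached, since the displacements are less than one.
\end{proof}

We choose $(u_\ell,u'_\ell)$ at random, with density proportional to
$(\ell+u+u')^{-\beta-2}$ on $[0,1)^2$. This can be done monotonically in
$\ell$. Indeed, if $G$ is log-convex, the densities proportional to
$G(\lambda+\cdot)$ on $[0,1)$ have increasing likelihood ratios in $\lambda$,
so their quantiles are nondecreasing in $\lambda$. Using one uniform variable,
define $u_\ell$ as the quantile for
$G(\lambda)=\int_0^1(\lambda+u')^{-\beta-2}du'$ at $\lambda=\ell$. Using an
independent one, define $u'_\ell$ as the quantile for
$G(\lambda)=\lambda^{-\beta-2}$ at $\lambda=\ell+u_\ell$. Both functions are
log-convex.

Let $\nu$ be the measure on intervals $[b,d]\subset[0,1]$ with density
$\frac12\beta(\beta+1)(d-b)^{-\beta-2}$. For a mesh $\epsilon$ and integers $b$
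and $\ell\ge1$, the intervals $\epsilon[b-u,b+\ell+u']$ with $u,u'\in[0,1)$
form a \emph{cell}. A cell within $[0,1]$ has mass $\epsilon^{-\beta}\mu_\ell$,
and $\nu$ normalized on it is the law of $(u_\ell,u'_\ell)$.

By (\ref{eq:count}) we can choose $M_i$ so that $\cW_i=\cW_{i,M_i}$ satisfies
$M_i^{-1}\log|\cW_i|\to\cE(v)$. Put $\epsilon_0=1$ and choose
$\epsilon_i=\eta_{k_i}$ so small that
\begin{equation}
\label{eq:sparse}
(i+2)\epsilon_i\le\epsilon_{i-1},\qquad
M_i\le\big((i+2)\epsilon_i\big)^{-\beta/2}.
\end{equation}
At stage $i\ge1$, for each integer $1\le j\le\epsilon_i^{-1}-i-1$, take a
Poisson number, with mean $\epsilon_i^{-\beta}/M_i$, of loops
$\epsilon_i(j+\tilde w)$. Here $w$ is uniform on $\cW_i$, and the numbers, the
walks and the sequences $(u_\ell,u'_\ell)_\ell$ are all independent. Let
$\nu_i$ be the mean measure of the bars of these loops. On each cell $\nu_i$ is
proportional to $\nu$, with mass at most
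$\epsilon_i^{-\beta}e_\ell/M_i\le\epsilon_i^{-\beta}\mu_\ell$. The lengths of
the bars lie in $[\epsilon_i,(i+2)\epsilon_i)$, and these ranges are disjoint.
Hence $\sum_i\nu_i\le\nu$. Add an independent Poisson family of simple loops
$b\to d\to b$ with intensity $\nu-\sum_i\nu_i$. The mean measure of all the
bars is now exactly $\nu$.

Almost surely the bases are distinct, and only finitely many loops exceed any
given positive height. Let $f$ increase from $0$ to $1$, pausing at the base of
each loop to run through it. Give the loops summable durations and rescale time
to $[0,T]$. Then $f$ is continuous, being the sum of a continuous nondecreasing
function $\lambda$ and of nonnegative bumps with disjoint supports and heights
tending to zero. If $[s,t]$ is a downward crossing of $[b,d]$, then
$f>b=f(t)\ge\lambda$ on $[s,t)$, so the crossing lies within one loop.
Therefore
\[
c(f;b,d)=2Z(b,d)+1\qquad(0\le b<d\le1),
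\]
where $Z(b,d)$ is the total number of bars containing $[b,d]$.

Put $h=d-b$. The variable $Z=Z(b,d)$ is compound Poisson, and
\[
EZ=\tfrac12\big(h^{-\beta}-d^{-\beta}-(1-b)^{-\beta}+1\big)\le\tfrac12h^{-\beta}.
\]
A loop of stage $i$ has at most $M_i$ bars, and it contributes only if
$h\le(i+2)\epsilon_i$. By (\ref{eq:sparse}) the summands of $Z$ are at most
$h^{-\beta/2}$, so its variance is at most $h^{-3\beta/2}$. Bernstein's
inequality gives
\[
\Pr\big(|Z-EZ|>h^{-7\beta/8}\big)\le2\exp(-h^{-\beta/4}/3).
\]
Apply the Borel--Cantelli lemma to the $O(16^r)$ strips with ends in $4^{-r}\Z$
and width at most $2^{2-r}$, $r=1,2,\dots$. Any strip with $2^{-r}\le h<2^{1-r}$
lies between two of these with widths $h(1+o(1))$, and $Z$ is monotone under
inclusion. So almost surely, as $h\to0$,
\begin{equation}
\label{eq:local}
c(f;b,b+h)\le(1+o(1))h^{-\beta}
\end{equation}
uniformly in $b$, with asymptotic equality uniformly on compact subsets of
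$(0,1)$. As $f$ has range $[0,1]$, summation gives (\ref{eq:critC}) with
$\kappa=1$. Thus $S=e^f$ satisfies (C), and $n_k\sim\eta_k^{-1/H}$.

The number $B_i$ of loops of stage $i$ is Poisson with mean asymptotic to
$\epsilon_i^{-1/H}/M_i\ge\epsilon_i^{-1}$. By Chebyshev's inequality and the
Borel--Cantelli lemma, $B_i\sim n_{k_i}/M_i$ almost surely. Condition on all
random choices except the walks of stage $i$. The bases of the loops do not
depend on these walks. Hence $w_{k_i}$ is obtained from a fixed word by
inserting $B_i$ independent uniform members of $\cW_i$ at fixed places. It is
therefore uniform on $|\cW_i|^{B_i}$ words of one length. For any strategy,
\[
\Pr\big(Q_{k_i}(w_{k_i})>i^2|\cW_i|^{-B_i}\big)\le i^{-2}.
\]
By the Borel--Cantelli lemma and (\ref{eq:capital}), there is a path satisfying
(C) on which
\begin{equation}
\label{eq:upperC}
\liminf_{k\to\infty}n_k^{-1}\log\cK^{(k)}\le\log2-\cE(v)=R_C .
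\end{equation}

\subsection{Optimal growth rates}

Combining (\ref{eq:lower}), (\ref{eq:upperAB}), (\ref{eq:upperC}) and
Proposition \ref{prop:order}, we arrive at the main result.

\begin{proposition}
\label{prop:main}
Let $0<H<1$, and let $R_A$, $R_B$, $R_C$ be given by (\ref{eq:RA}),
(\ref{eq:opt})--(\ref{eq:RB}) and (\ref{eq:RC}). For $X=A,B,C$,
\[
\sup_{\text{strategies}}\ \ \inf_{S\text{ satisfying }(X)}\ \
\liminf_{k\to\infty}\frac1{n_k}\log\cK^{(k)}=R_X .
\]
The mixture $\cP^*$ attains the supremum for all $H$ and $X$ simultaneously,
and the rate guaranteed by $\cP^m$ tends to $R_X$ as $m\to\infty$. If
$H\ne1/2$, then
\[
0<R_A<D\big(2^{1-1/H}\,\big\|\,1/2\big)<R_B<R_C .
\]
\end{proposition}

For illustration, rounded values in natural logarithms are as follows.
\[
\begin{array}{c|cccc}
H&R_A&D(p\|1/2)&R_B&R_C\\ \hline
1/3&0.0747&0.1308&0.1386&0.1418\\
2/3&0.0684&0.0884&0.0976&0.0984
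\end{array}
\]
In the Appendix we verify (\ref{eq:critC}) for fractional Brownian motion. This
gives the following consequence.

\begin{proposition}
\label{prop:fbm}
If $\log(S/S(0))$ is a fractional Brownian motion with Hurst index $H$, then
almost surely (C) holds and the capital of $\cP^*$ satisfies
$\liminf_kn_k^{-1}\log\cK^{(k)}\ge R_C$.
\end{proposition}

\section{Discussions}
\label{sec:disc}

It was suggested in \cite{tkt2} that a failure of homogeneity might give
Investor something further to exploit. For guaranteed rates at a given $H$ the
opposite is true. By abandoning homogeneity Market can hold any strategy to the
fraction $1/(2-p)$ of the first-order rate, and this fraction tends to $1/2$ as
$H\to0$.

Passing from dyadic grids to all subgrids raises the rate from $R_B$ to $R_C$.
Imposing the scaling law on still more grids brings nothing further. By
(\ref{eq:local}), the path of Section \ref{subsec:upperC} crosses a grid of any
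real mesh $h$ about $h^{-1/H}$ times, uniformly in the offset. So $R_C$ remains
the optimal rate under this stronger assumption.

Our upper bounds concern strategies in the embedded games, as in \cite{tkt2}.
They do not cover bets that use the waiting times or the path between trades.
Under (C) the upper bound is proved along a subsequence of grids, which is what
the guaranteed rate requires. We have not determined the exact guarantee of a
fixed order $m\ge2$. For fractional Brownian motion $R_C$ is a lower bound, and
the true rate of $\cP^*$ may be larger, since the law of the process contains
more information than its crossing counts.

\appendix
\section{Crossing counts of fractional Brownian motion}

Let $B$ be a fractional Brownian motion with index $H\in(0,1)$. We use the
following case of \cite[Theorem 1.1]{dlmp}. There is $c_H\in(0,\infty)$ such
that, for any positive sequence $h_k=O(k^{-\delta})$ with $\delta>0$, the total
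number of crossings of the strips $[jh_k,(j+1)h_k]$, $j\in\Z$, by $B$ on
$[0,T]$ is almost surely asymptotic to $c_HTh_k^{-1/H}$. This gives
(\ref{eq:critC}) with $\kappa=c_HT$ for $P=\ell$ and $a=0$. It also gives the
sum of the cases $a=0,1$ for $(\ell,P)=(1,2)$. The offset in \cite{dlmp} is
fixed, whereas our offset $a\eta_k$ varies with $k$. It remains to show that
changing $a$ changes the left side of (\ref{eq:critC}) by $o(\eta_k^{-1/H})$.
As in \cite{dlmp}, we use a Gaussian change of measure.

Fix $\ell\le P$ and $a$. For a time interval $I$, let $\Gamma(I)$ be the number
of crossings by $B|_I$ of the strips $[a+jP,a+jP+\ell]$, $j\in\Z$, minus the
same number for $a=0$. By self-similarity the difference in question has the
law of $\Gamma([0,t])$ with $t=T\eta_k^{-1/H}$. Fix an integer $u\ge1$ and put
$\Gamma_j=\Gamma([ju,(j+1)u])$. On an interval of length at most $u$, each
count is at most $u$ times the $(2/H)$-th power of the $(H/2)$-H\"older
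seminorm of $B$ there. Its moments are thus bounded uniformly in the interval.

Let $j\ge i+2$ and $\Delta=(j-i-1)u$. Take a smooth function $\varphi$
supported in $(0,3)$ and equal to $1$ on $[1,2]$, and put
$g(s)=\varphi((s-(i+1)u)/\Delta)$. Then $g=0$ on the $i$-th interval and $g=1$
on the $j$-th. By the spectral representation of $B$, its Cameron--Martin norm
satisfies
\[
\|g\|^2\le C\int|\hat g(\xi)|^2|\xi|^{1+2H}d\xi=O(\Delta^{-2H}).
\]
By the Cameron--Martin formula and the Cauchy--Schwarz inequality, replacing
$B$ by $B+bg$ with $0\le b\le P$ changes $E(\Gamma_i\Gamma_j)$ by at most
\[
\|\Gamma_i\Gamma_j\|_2\big(e^{b^2\|g\|^2}-1\big)^{1/2}=O(\Delta^{-H}).
\]
Under this replacement $\Gamma_i$ is unchanged, and the integral of $\Gamma_j$
over $b\in[0,P]$ is zero by periodicity. Hence
$E(\Gamma_i\Gamma_j)=O((j-i)^{-H})$, and
$E(\sum_{j<J}\Gamma_j)^2=O(J^{2-H})$.

Take $J=\lfloor t/u\rfloor$. Then $\Gamma([0,t])$ differs from
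$\sum_{j<J}\Gamma_j+\Gamma([Ju,t])$ by at most $J$. Chebyshev's inequality
gives $\Pr(|\Gamma([0,t])|>3t/u)=O(t^{-H})$, which is summable along
$t=T\eta_k^{-1/H}$. Since $u$ is arbitrary, the Borel--Cantelli lemma completes
the proof of (\ref{eq:critC}).

\end{document}
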